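# Quantum-inspired methods for the high-dimensional Stokes–Brinkman saddle-point problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum computer can solve the Stokes–Brinkman equations at a cost polynomial in the dimension $d$, the permeability contrast $\Lambda$, and $1/\epsilon$. We ask whether this is an exponential speedup, and show that the answer depends on isotropy. For every measurable scalar permeability, a classical algorithm with sampling and query access evaluates and samples the velocity at cost $d^{O(1)}\exp(O(\log^5(\Lambda/\epsilon)))$. It rests on a new spectral equivalence: for every geometry and in every dimension, the pressure Schur complement is comparable, up to powers of $\log\Lambda$, to the generator of an explicit reversible Markov chain. In contrast, if the permeability may differ in a single coordinate direction, the problem is BQP-complete and classical algorithms need $\exp(d^{\Omega(1)})$ queries.

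## 1. Introduction

A basic coupled system of saddle-point type is the Stokes–Brinkman problem
$$
-\Delta\mathbf u+\alpha\mathbf u+\nabla p=\mathbf f,\qquad \operatorname{div}\mathbf u=0\qquad\text{in }\mathbb T=(\mathbb R/\ell\mathbb Z)^d. \tag{1.1}
$$
The inverse permeability satisfies $1\le\alpha\le\Lambda$ and is only assumed to be measurable. A region where $\alpha=\Lambda$ acts as an obstacle with a boundary layer of width $\Lambda^{-1/2}$ [5]. Thus $\Lambda=\operatorname{poly}(d)$ describes viscous flow in an arbitrary geometry at polynomial resolution. A mixed finite-element discretization has exponentially many unknowns in $d$, while the quantum cost is polynomial (Proposition 2.2).

Wang, Adler, and Hu [25] studied whether quantum-inspired classical algorithms can close such a gap for the Poisson equation. They proved exponential lower bounds for randomized coordinate descent, and for algorithms that see the data only through a particular least-squares reformulation. They ended by asking what barriers or speedups arise for mixed methods and saddle-point problems. We address this with access to the coefficient and the load themselves.

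**Question 1.1.** Can a quantum-inspired classical algorithm solve (1.1), for an arbitrary geometry, at a cost that is exponential in neither $d$ nor a power of $\Lambda$?

Random walks give fast local solvers for diagonally dominant systems [3], but (1.1) has no maximum principle. Polynomials in operators with signed kernels can still be sampled [12, 22], at a cost exponential in the degree. With a constant-coefficient preconditioner the degree is of order $\sqrt\Lambda\log(1/\epsilon)$, so this approach is exponential in a power of $d$.

We answer Question 1.1 positively for scalar $\alpha$ (Theorem 3.8), and deduce a quasi-polynomial algorithm for no-slip Stokes flow in convex bodies (Corollary 3.9). The main step is Theorem 3.1. It shows that the pressure Schur complement is equivalent to a Darcy-type diffusion operator, with condition number $O(\log^6\Lambda)$ and a universal constant. Related preconditioners are known for constant $\alpha$ [8, 16] and for slender domains [19], and Torquato [24] proved a one-sided bound on permeability in terms of Brownian lifetimes. We know of no earlier two-sided comparison valid for all coefficients. Our key tool comes from free boundary theory: Caffarelli's parabolic version [7] of the Alt–Caffarelli–Friedman monotonicity formula [2].

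**Question 1.2.** Can the incompressibility constraint nevertheless produce an exponential quantum advantage?

It can, as soon as $\alpha=\operatorname{diag}(a,\dots,a,a')$ (Theorem 4.1). Quantum solvers for Stokes and Brinkman flow were given in [20, 26], where they are compared with particular classical methods. Hardness results for Hodge Laplacians on higher-order networks appear in [15]. Our lower bound concerns the differential equation itself and applies to every classical algorithm.

Section 2 fixes the model and records the quantum complexity. Section 3 treats isotropic media, Section 4 treats anisotropic media, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Notation

Integrals over $\mathbb T$ use the uniform probability measure, and $(\cdot,\cdot)$ and $\|\cdot\|$ are the $L^2$ inner product and norm. The letters $c$ and $C$ denote positive universal constants, independent of $d$, $\ell$, and $\alpha$. We take $d\ge2$, $0<\epsilon\le1/4$, and $\Lambda=2^J$ with an integer $J\ge1$. Inequalities between self-adjoint operators are meant as quadratic forms.

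### 2.2. The Saddle-Point Problem and the Access Model

Put $H=-\Delta+\alpha$ and $\|\mathbf w\|_H^2=(H\mathbf w,\mathbf w)$. The velocity in (1.1) satisfies
$$
(\mathbf f,\mathbf u)=\sup_{\operatorname{div}\mathbf w=0}\frac{(\mathbf f,\mathbf w)^2}{\|\mathbf w\|_H^2}. \tag{2.1}
$$
The pressure Schur complement $S=\nabla^*H^{-1}\nabla$ satisfies
$$
(Sp,p)=\sup_{\mathbf w}\frac{(p,\operatorname{div}\mathbf w)^2}{\|\mathbf w\|_H^2},\qquad S\ge-\Delta(\Lambda-\Delta)^{-1}. \tag{2.2}
$$
Let $\mathcal K=H^{-1}\nabla$, and invert $S$ on functions of mean zero. Then
$$
\mathbf u=\mathcal T\mathbf f,\qquad \mathcal T=H^{-1}-\mathcal KS^{-1}\mathcal K^*,\qquad 0\le\mathcal KS^{-1}\mathcal K^*\le H^{-1}\le I. \tag{2.3}
$$
We also use the identity
$$
\|\nabla\mathbf w\|^2=\|\operatorname{div}\mathbf w\|^2+\sum_{i<j}\|\partial_iw_j-\partial_jw_i\|^2. \tag{2.4}
$$

**Definition 2.1** (cf. [10]). Query access $Q(\mathbf f)$ returns $\mathbf f(x)$ at a given point. Sampling and query access $SQ(\mathbf f)$ also returns $\|\mathbf f\|$ and independent points with density $|\mathbf f|^2/\|\mathbf f\|^2$.

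For functions that are piecewise constant on a grid, this is the usual model for vectors. Classical cost counts accesses, real arithmetic operations, and draws of scalar random variables.

### 2.3. Quantum Algorithms and Their Complexity

The following bound uses standard techniques.

**Proposition 2.2.** Let $\ell=1$, and let $\alpha$ be diagonal with entries in $[1,\Lambda]$. Suppose that $\alpha,\mathbf f,\mathbf g$ are constant on the cells of a grid of width $2^{-m}$. Given coherent queries to $\alpha$ and circuits preparing the normalized $\mathbf f$ and $\mathbf g$, a quantum algorithm estimates $(\mathbf g,\mathbf u)/(\|\mathbf f\|\|\mathbf g\|)$ within $\epsilon$ at cost $\operatorname{poly}(d,m,\Lambda,1/\epsilon)$.

*Proof.* Let $\mathbb P$ be the Leray projection, $A_1=\Lambda(\Lambda-\Delta)^{-1}\mathbb P$, and $A_2=I-\alpha/\Lambda$. Then
$$
\mathcal T=\Lambda^{-1}\sum_{n\ge0}(A_1A_2)^nA_1,\qquad\|A_1\|\le1,\qquad\|A_2\|\le1-\Lambda^{-1},
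$$
so $O(\Lambda\log(1/\epsilon))$ terms suffice.

Restricting $A_1$ to frequencies $|k|\le K$ changes it by at most $\Lambda/K^2$. On a refined grid of width $h<1/K$, replace each remaining Fourier mode by the piecewise constant function with the same midpoint values. This map is an isometry. Its Gram matrix with the original modes is diagonal, with entries $\prod_i\operatorname{sinc}(k_ih/2)$, so it differs from the inclusion by at most $Kh$.

Hence $A_1$ can be replaced, to any inverse polynomial accuracy, by a discrete Fourier multiplier with an explicit $d\times d$ symbol. This multiplier and $A_2$ have efficient block encodings [13], and a Hadamard test estimates each term. ∎

**Remark 2.3.** Polynomial dependence on $\Lambda$ is necessary even for scalar $\alpha$. If $\mathbf f=\mathbf e_1$ and $\alpha=\alpha(x_1)$, then $\mathbf u=\mathbf e_1/\int\alpha$. A solver therefore detects one slab of relative width $1/\Lambda$ on which $\alpha=\Lambda$. This takes $\Omega(\sqrt\Lambda)$ quantum queries [6].

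## 3. A Quantum-inspired Classical Algorithm for Isotropic Media

In this section $\alpha$ is scalar, so $H$ also acts on scalar functions. Write $P_t=e^{-tH}$ and $Q_t=e^{t\Delta}$, and let $k_t$ be the kernel of $P_t$. The semigroup $P_t$ describes Brownian motion killed at rate $\alpha$. In particular,
$$
e^{-\Lambda t}Q_t\phi\le P_t\phi\le Q_t\phi\qquad\text{for }\phi\ge0.
$$

### 3.1. An Expanded Darcy System

For $1\le\lambda\le\Lambda$, define
$$
R_\lambda=\lambda(\lambda+H)^{-1}=\int_0^\infty\lambda e^{-\lambda t}P_t\,dt,\qquad h_\lambda=R_\lambda1,\qquad L_\lambda p=h_\lambda p-R_\lambda p .
$$
The operator $I-L_\lambda$ is a self-adjoint Markov operator. It runs the killed motion for an exponential time, moves to the endpoint on survival, and otherwise stays at the starting point. Our preconditioner is
$$
\mathcal L=\sum_{j=0}^JL_{2^j}.
$$

**Theorem 3.1.** For every $d$, every $\ell$, and every measurable $\alpha:\mathbb T\to[1,\Lambda]$,
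$$
cJ^{-1}S\le\mathcal L\le CJ^5S .
$$

It suffices to prove this for smooth $\alpha$ and smooth pressures. Indeed, mollification preserves the bounds on $\alpha$, the resolvents converge strongly, and both forms are bounded on $L^2$. We assume smoothness throughout Section 3.1.

The definitions, and the fact that $P_t1$ decreases in $t$, give
$$
Hh_\lambda=\lambda(1-h_\lambda),\qquad\frac{\lambda}{\lambda+\Lambda}\le h_\lambda\le1,\qquad h_\lambda\le h_{2\lambda}\le2h_\lambda. \tag{3.1}
$$
For fixed $\lambda$ and $p$, set
$$
h=h_\lambda,\qquad \mathbf b=\nabla\log h,\qquad g=\frac{R_\lambda p}{h},\qquad \mathbf F=h^2\nabla g=h\nabla R_\lambda p-(R_\lambda p)\nabla h .
$$
Since $\Delta R_\lambda p=(\alpha+\lambda)R_\lambda p-\lambda p$, we have
$$
\operatorname{div}\mathbf F=-\lambda h(p-g)=-\lambda L_\lambda p. \tag{3.2}
$$
Testing (3.2) with $g$ yields
$$
\mathcal E_\lambda(p):=(L_\lambda p,p)=\int h(p-g)^2+\lambda^{-1}h^2|\nabla g|^2 . \tag{3.3}
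$$
By (3.2), $g$ minimizes the right side. Thus $\mathcal L$ arises by eliminating $J+1$ auxiliary Darcy pressures, each of which exchanges fluid locally with $p$.

#### 3.1.1. A Spectral Upper Bound

We first bound $S$ from above by splitting a viscous flow according to its local length scale.

**Lemma 3.2.** $S\le CJ\mathcal L$.

*Proof.* For every positive smooth $\psi$, integration by parts gives $\|\mathbf w\|_H^2\ge\int|\mathbf w|^2H\psi/\psi$. By (3.1), $H\sqrt h\ge\frac14|\mathbf b|^2\sqrt h$. The choices $\psi=h$ and $\psi=\sqrt h$ therefore give
$$
\lambda\int\frac{1-h}{h}|\mathbf w|^2\le\|\mathbf w\|_H^2,\qquad\int|\mathbf b|^2|\mathbf w|^2\le4\|\mathbf w\|_H^2 . \tag{3.4}
$$
For any smooth $\chi$,
$$
(p,\operatorname{div}(\chi\mathbf w))=(p-g,\operatorname{div}(\chi\mathbf w))-(\nabla g,\chi\mathbf w).
$$
By (3.3) and the Cauchy–Schwarz inequality,
$$
(p,\operatorname{div}(\chi\mathbf w))^2\le\mathcal E_\lambda(p)\int\frac{2\chi^2}{h}|\operatorname{div}\mathbf w|^2+\frac{2|\nabla\chi|^2}{h}|\mathbf w|^2+\frac{\lambda\chi^2}{h^2}|\mathbf w|^2. \tag{3.5}
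$$

Let the subscript $j$ refer to $\lambda=2^j$ for $0\le j\le J$, and put $h_{J+1}=1$ and $\mathbf b_{J+1}=0$. The functions $\chi_{-1}=h_0$ and $\chi_j=h_{j+1}-h_j$ sum to one. For $j\ge0$, (3.1) gives
$$
0\le\chi_j\le\min(h_j,1-h_j),\qquad|\nabla\chi_j|^2/h_j\le4|\mathbf b_{j+1}|^2+2|\mathbf b_j|^2 .
$$
So for $\chi=\chi_j$ and $\lambda=2^j$, the integral in (3.5) is at most $C\|\mathbf w\|_H^2$, by (2.4) and (3.4). The same holds for $\chi_{-1}$ with $\lambda=1$, because $\|\mathbf w\|\le\|\mathbf w\|_H$. Summing,
$$
|(p,\operatorname{div}\mathbf w)|\le C\|\mathbf w\|_H\sum_{j=0}^J\mathcal E_{2^j}(p)^{1/2}\le C\sqrt J\,\|\mathbf w\|_H(\mathcal Lp,p)^{1/2}.
$$
The claim follows from (2.2). ∎

#### 3.1.2. A Spectral Lower Bound

For the converse, we use the Darcy flux $\mathbf F$ as a test velocity in (2.2). Its vorticity is $2\mathbf b\wedge\mathbf F$, and $\mathbf b$ is large near obstacles. We must show that the flux cannot concentrate there, whatever their shape. We use the following result.

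**Proposition 3.3** (Caffarelli [7]; see also [9, Chapter 12]). Let $z_+,z_-$ be bounded, continuous, nonnegative functions on $\mathbb R^d\times(-t,0]$. Suppose that $(\Delta-\partial_\tau)z_\pm\ge0$, $z_+z_-=0$, and $z_\pm(0,0)=0$. With $\gamma$ the heat kernel, put
$$
I_\pm(s)=\int_{-s}^0\int_{\mathbb R^d}|\nabla z_\pm(x,\tau)|^2\gamma(x,-\tau)\,dx\,d\tau .
$$
Then $s^{-2}I_+(s)I_-(s)$ is nondecreasing for $0<s<t$.

It implies a bound on the gradient of a ratio of two solutions that does not involve $\alpha$ at all.

**Lemma 3.4.** Let $0\le\phi,\phi'\le1$, $v=P_t\phi$, and $v'=P_t\phi'$. Then, pointwise,
$$
|v'\nabla v-v\nabla v'|^2\le vv'/t, \tag{3.6}
$$
$$
|\nabla v|\le C(\Lambda+1/t)^{1/2}v^{3/4}. \tag{3.7}
$$

*Proof.* Fix $x_0$, extend periodically, and set
$$
z(x,\tau)=P_{t+\tau}\big(v'(x_0)\phi-v(x_0)\phi'\big)(x_0+x).
$$
Then $z(0,0)=0$, and $\mathbf a=\nabla z(0,0)$ is the vector in (3.6). Assume $\mathbf a\ne0$. Since $\partial_\tau z=\Delta z-\alpha z$ with $\alpha\ge0$, the positive and negative parts of $z$ satisfy the hypotheses of Proposition 3.3.

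Under parabolic rescaling, $z$ converges with its gradient to $\mathbf a\cdot x$. Hence $I_\pm(s)/s\to|\mathbf a|^2/2$ as $s\to0$. On the other hand, integrating $(\Delta-\partial_\tau)z_\pm^2\ge2|\nabla z_\pm|^2$ against $\gamma$ gives $2I_\pm(s)\le\sup z_\pm^2$. We have $z_+\le v'(x_0)$ and $z_-\le v(x_0)$. Letting $s\uparrow t$, monotonicity gives $|\mathbf a|^4\le v(x_0)^2v'(x_0)^2/t^2$, which is (3.6).

For (3.7), recall that, for a standard Gaussian vector $\boldsymbol\xi$,
$$
\nabla Q_r\psi(x)=(2r)^{-1/2}\,\mathbb E\big[\boldsymbol\xi\,\psi(x+\sqrt{2r}\,\boldsymbol\xi)\big]. \tag{3.8}
$$
Hölder's inequality in each direction gives $|\nabla Q_r\psi|\le Cr^{-1/2}(Q_r\psi)^{3/4}$ when $0\le\psi\le1$. Put $s=\min(t,1/\Lambda)$ and $\psi=P_{t-s}\phi$. By Duhamel's formula,
$$
v=Q_s\psi-\int_0^sQ_r(\alpha P_{s-r}\psi)\,dr,\qquad0\le\frac{\alpha}{\Lambda}P_{s-r}\psi\le Q_{s-r}\psi .
$$
Thus $|\nabla v|\le C(s^{-1/2}+\Lambda s^{1/2})(Q_s\psi)^{3/4}$. Since $\Lambda s\le1$, we have $Q_s\psi\le ev$, and (3.7) follows. ∎

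Next we pass from bounded data to square-integrable data.

**Lemma 3.5.** Fix a point $z$ and a unit vector $\mathbf e$, and let $\zeta_t(x)=\mathbf e\cdot\nabla_z\log k_t(z,x)$. With $\sigma=\min(t,t')$,
$$
\iint\big(\zeta_t(x)-\zeta_{t'}(x')\big)^2k_t(z,x)k_{t'}(z,x')\,dx\,dx'\le\frac C\sigma\log^2(2+\Lambda\sigma).
$$

*Proof.* The measures $k_t(z,x)\,dx$ and $k_{t'}(z,x')\,dx'$ are nonatomic and have mass at most one. Let $\overline\zeta$ be the decreasing rearrangement of $\zeta_t$ under the first. Let $\underline\zeta$ be the increasing rearrangement of $\zeta_{t'}$ under the second.

Choose a set $E$ of mass $\theta$ on which $\zeta_t\ge\overline\zeta(\theta)$. Then $P_t1_E(z)=\theta$ and $\mathbf e\cdot\nabla\log P_t1_E(z)\ge\overline\zeta(\theta)$. Similarly, choose $E'$ of mass $\theta'$ on which $\zeta_{t'}\le\underline\zeta(\theta')$. Both $P_t1_E$ and $P_{t'}1_{E'}$ are images under $P_\sigma$ of functions with values in $[0,1]$. With $r=\theta\theta'$ and $A=C(2+\Lambda\sigma)$, Lemma 3.4 gives
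$$
\big(\overline\zeta(\theta)-\underline\zeta(\theta')\big)_+^2\le\sigma^{-1}\min(r^{-1},Ar^{-1/2}).
$$
Integrating over $\theta,\theta'\le1$, the positive part contributes at most
$$
\frac1\sigma\int_0^1\min(r^{-1},Ar^{-1/2})\log\frac1r\,dr=\frac{2\log^2A+4\log A+4}{\sigma}.
$$
Replacing $\mathbf e$ by $-\mathbf e$ bounds the negative part. ∎

This will bound $\mathbf F$ by the local variance $\mathcal V=hR_\lambda(p^2)-(R_\lambda p)^2\ge0$. The next lemma integrates that variance against the weight $\omega=|\mathbf b|^2+\alpha$.

**Lemma 3.6.** $\int\omega\mathcal V\le CJ\lambda\,\mathcal E_\lambda(p)$.

*Proof.* For smooth $\phi$, we have $(\lambda+H)(h\phi)=\lambda\phi-h^{-1}\operatorname{div}(h^2\nabla\phi)$. Take $\phi=g^2$ and use (3.2) and $\mathcal V/h=R_\lambda(p^2)-hg^2$. This gives
$$
(\lambda+H)(\mathcal V/h)=\lambda(p-g)^2+2h|\nabla g|^2 .
$$
For $\psi=h\log(e/h)$, a direct calculation from (3.1) gives
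$$
(\lambda+H)\psi=(\lambda+\omega)h+\lambda\log(1/h)\ge\omega h .
$$
By self-adjointness,
$$
\int\omega\mathcal V\le\int\psi\,\big(\lambda(p-g)^2+2h|\nabla g|^2\big).
$$
Since $h\ge1/(2\Lambda)$, we have $\psi\le CJh$. Now apply (3.3). ∎

*Proof of Theorem 3.1.* By Lemma 3.2, it remains to show that $\mathcal E_\lambda(p)\le CJ^4(Sp,p)$ for $1\le\lambda\le\Lambda$. Write $\mathcal E=\mathcal E_\lambda(p)$ and $\mathcal S=(Sp,p)$.

We have $\partial_iF_j-\partial_jF_i=2(b_iF_j-b_jF_i)$. So (2.4), (3.2), and (3.3) give
$$
\|\mathbf F\|_H^2\le\lambda^2\mathcal E+4\int\omega|\mathbf F|^2. \tag{3.9}
$$
Let $t,t'$ be independent exponential times of rate $\lambda$, so that $\sigma=\min(t,t')$ has rate $2\lambda$. Expanding the product shows that
$$
\mathbf e\cdot\mathbf F(z)=\tfrac12\,\mathbb E\iint\big(\zeta_t(x)-\zeta_{t'}(x')\big)\big(p(x)-p(x')\big)k_t(z,x)k_{t'}(z,x')\,dx\,dx'.
$$
Define
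$$
\mathcal V_{t,t'}(z)=\tfrac12\iint\big(p(x)-p(x')\big)^2k_t(z,x)k_{t'}(z,x')\,dx\,dx',
$$
so that $\mathbb E\mathcal V_{t,t'}=\mathcal V$. By Lemma 3.5,
$$
|\mathbf F|\le C\,\mathbb E\big[\sigma^{-1/2}\log(2+\Lambda\sigma)\,\mathcal V_{t,t'}^{1/2}\big]=:F_{\rm long}+F_{\rm short},
$$
where the two terms correspond to $\lambda\sigma\ge\Lambda^{-4}$ and $\lambda\sigma<\Lambda^{-4}$.

*Long times.* The Cauchy–Schwarz inequality gives
$$
F_{\rm long}^2\le C\lambda\mathcal V\int_{\Lambda^{-4}}^\infty e^{-2r}\log^2(2+\Lambda r)\frac{dr}r\le C\lambda J^3\mathcal V .
$$
By Lemma 3.6, $\int\omega F_{\rm long}^2\le C\lambda^2J^4\mathcal E$.

*Short times.* The kernel of $P_s$ is bounded by that of $Q_s$, and $1-e^{-sx}\le(1+s)\Lambda x/(\Lambda+x)$ for $x\ge0$. Hence (2.2) gives
$$
\int\mathcal V_{t,t'}\le\big((I-Q_{t+t'})p,p\big)\le(1+t+t')\Lambda\mathcal S .
$$
Given $\sigma\le1$, the mean of $t+t'$ is at most $3$. Minkowski's inequality therefore gives
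$$
\|F_{\rm short}\|\le C(\Lambda\mathcal S)^{1/2}\,\mathbb E\big[\sigma^{-1/2};\ \lambda\sigma<\Lambda^{-4}\big]\le C(\lambda\Lambda^{-3}\mathcal S)^{1/2}.
$$
Integrating (3.7) in time shows that $|\nabla h|\le C\sqrt\Lambda$, so $\omega\le C\Lambda^3$. Thus $\int\omega F_{\rm short}^2\le C\lambda\mathcal S$.

Inserting both bounds in (3.9) gives $\|\mathbf F\|_H^2\le C\lambda^2(J^4\mathcal E+\mathcal S)$. By (3.2) and (2.2),
$$
\lambda^2\mathcal E^2=(p,\operatorname{div}\mathbf F)^2\le\mathcal S\|\mathbf F\|_H^2\le C\lambda^2\mathcal S(J^4\mathcal E+\mathcal S).
$$
Therefore $\mathcal E\le CJ^4\mathcal S$. ∎

### 3.2. A Complexity Upper Bound

By Theorem 3.1, a polynomial of polylogarithmic degree in $\mathcal L^{-1}S$ inverts $S$. We evaluate it with forward and backward Markov chains, as in Stahlke's framework [22].

**Definition 3.7.** A *walk representation* of an operator $A$, of weight $B$ and length $n$, is a random triple $(X,Y,W)$ with the following properties.

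- The points $X$ and $Y$ are each uniform on $\mathbb T$, and $W$ is a matrix with $\|W\|\le B$.
- We have $(A\phi)(x)=\mathbb E[W\phi(Y)\mid X=x]$.
- Given either $X$ or $Y$, the triple can be generated in at most $n$ steps on average. A step uses one query to $\alpha$ and $O(d)$ operations.

Exchanging $X$ and $Y$ and transposing $W$ represents the adjoint. Concatenating walks represents a product, with the weights multiplied and the lengths added. Choosing term $i$ with probability proportional to $|c_i|B_i$ represents $\sum c_iA_i$ with weight $\sum|c_i|B_i$.

**Theorem 3.8.** Let $\ell\le\Lambda$, let $\alpha:\mathbb T\to[1,\Lambda]$ be measurable, and put
$$
\mathsf E=\exp\big(C\log^5(\Lambda/\epsilon)\big).
$$
Given $Q(\alpha)$ and $Q(\mathbf f)$, classical algorithms perform the following tasks.

**(a)** For a given $x$, return $\widehat{\mathbf u}(x)$ such that $\int\mathbb E|\widehat{\mathbf u}(x)-\mathbf u(x)|^2dx\le\epsilon^2\|\mathbf f\|^2$. The expected cost is at most $d^3\mathsf E$.

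**(b)** Given $SQ(\mathbf g)$, estimate $(\mathbf g,\mathbf u)$ within $\epsilon\|\mathbf f\|\|\mathbf g\|$, with probability at least $0.99$. The expected cost is at most $d^3\mathsf E$.

**(c)** Given $SQ(\mathbf f)$, and if $\|\mathbf u\|\ge2\epsilon\|\mathbf f\|>0$, sample from $|\mathbf u|^2/\|\mathbf u\|^2$ within total variation distance $\epsilon\|\mathbf f\|/\|\mathbf u\|$. The expected cost is at most $d^5\mathsf E$.

*Proof.* Put $\epsilon'=\epsilon/4$. Since $\ell\le\Lambda$, (2.2) gives $S\ge\Lambda^{-3}$ on functions of mean zero. Operator inequalities involving $S$ or $\mathcal L$ below refer to that subspace.

*Step 1: The elementary operators.* Run Brownian motion with generator $\Delta$ for an exponential time of rate $\lambda$. At the times of a Poisson process of rate $\Lambda$, mark it as killed with probability $\alpha/\Lambda$. Let $Y$ be the endpoint of the full path and $W$ the indicator of survival. By time reversal, this represents $R_\lambda$ with weight $1$ and length $O(\Lambda)$. Taking $\lambda=1$ and replacing $\alpha$ by $\alpha-1$ represents $H^{-1}$.

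Let $G=(\Lambda-\Delta)^{-1}$ and $V=\Lambda-\alpha$. Then $\Lambda G$ has weight $1$, and $V$ has weight $\Lambda$. By (3.8),
$$
\nabla G\phi(x)=\sqrt{\pi/(2\Lambda)}\;\mathbb E\big[\boldsymbol\xi\,\phi(x+\sqrt{2\tau}\,\boldsymbol\xi)\big], \tag{3.10}
$$
where $\tau$ is a Gamma variable of shape $1/2$ and rate $\Lambda$. Biasing the law of $\boldsymbol\xi$ by $|\boldsymbol\xi|$ represents $\nabla G$ with weight $\sqrt d$. Thus $\mathcal K=(I+H^{-1}V)\nabla G$ has weight $2\Lambda\sqrt d$.

*Step 2: The Schur complement, with weight independent of $d$.* Put $Z=V+VH^{-1}V\ge0$, which has weight $2\Lambda^2$. The resolvent identity gives $H^{-1}=G+GZG$. Define the contraction
$$
(U\phi)(\boldsymbol\xi,x)=\mathbb E_\tau\,\phi(x+\sqrt{2\tau}\,\boldsymbol\xi).
$$
Let $\Pi_n$ project onto the Hermite polynomials of degree $n$ in $\boldsymbol\xi$. By (3.10),
$$
S=I-\Lambda G+\frac\pi{2\Lambda}U^*(\Pi_1\otimes Z)U .
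$$

Let $\mathcal M_\rho=\sum_n\rho^n\Pi_n$ be the Mehler operator, and define $\widetilde S$ by replacing $\Pi_1$ with $(\mathcal M_\rho-\mathcal M_0)/\rho$. Then $\widetilde S1=0$ and $0\le\widetilde S-S\le\pi\Lambda\rho$. The choice $\rho=\epsilon'/(4\Lambda^4)$ gives $S\le\widetilde S\le(1+\epsilon')S$.

The operator $U^*(\mathcal M_\rho\otimes Z)U$ is the average of $Z$ composed on both sides with random translations, whose Gaussian vectors have correlation $\rho$. It has the same weight as $Z$. So $\widetilde S$ has weight $O(\Lambda^5/\epsilon)$.

*Step 3: The preconditioner.* The Markov operator $M=I-\mathcal L/(J+1)$ is the average of the operators $(1-h_{2^j})+R_{2^j}$. It is self-adjoint and nonnegative, and it has weight $1$ and length $O(\Lambda)$. By Theorem 3.1, its spectral gap is at least $cJ^{-2}\Lambda^{-3}$. So for some $n_0=O(J^2\Lambda^3)$, the operator
$$
\mathcal B=(J+1)^{-1}\sum_{n<n_0}M^n
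$$
satisfies $\frac12\mathcal L^{-1}\le\mathcal B\le\mathcal L^{-1}$. It has weight at most $n_0$.

*Step 4: The solution operator.* By Theorem 3.1, the spectrum of $\mathcal B\widetilde S$ lies in $[cJ^{-5},CJ]$. The Chebyshev residual polynomial $\prod_{i\le k}(1-x/x_i)$ of this interval is bounded there by $\epsilon'$ for some $k=O(J^3\log(1/\epsilon))$. Set
$$
\Theta=\sum_{i=1}^kx_i^{-1}\prod_{j<i}\big(I-x_j^{-1}\mathcal B\widetilde S\big)\,\mathcal B .
$$
Then $(1-\epsilon')\widetilde S^{-1}\le\Theta\le(1+\epsilon')\widetilde S^{-1}$. By (2.3), the operator $\widetilde{\mathcal T}=H^{-1}-\mathcal K\Theta\mathcal K^*$ satisfies $\|\widetilde{\mathcal T}-\mathcal T\|\le2\epsilon'=\epsilon/2$.

It has a walk representation of length $k\Lambda^{O(1)}$ and weight
$$
B=d(\Lambda/\epsilon)^{O(k)}\le d\exp\big(C\log^5(\Lambda/\epsilon)\big).
$$
Each $W$ is a multiple of the identity or has rank one, so it is applied in $O(d)$ operations.

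*Step 5: The outputs.* For (a), average $n=\lceil4B^2/\epsilon^2\rceil$ independent values $W_i\mathbf f(Y_i)$ generated from $X=x$. The integrated variance is at most $B^2\|\mathbf f\|^2/n$.

For (b), draw $X$ with density proportional to $|\mathbf g|^2$. The variable $\|\mathbf g\|^2\mathbf g(X)\cdot W\mathbf f(Y)/|\mathbf g(X)|^2$ has mean $(\mathbf g,\widetilde{\mathcal T}\mathbf f)$ and second moment at most $B^2\|\mathbf f\|^2\|\mathbf g\|^2$. Average $100n$ copies and apply Chebyshev's inequality.

For (c), we use Tang's rejection sampler for linear combinations [23], with random summands as in pseudo-marginal methods [4]. Draw $Y_1$ with density proportional to $|\mathbf f|^2$, and generate $(X,W_1)$ backward. Generate $(Y_i,W_i)$ forward from $X$ for $2\le i\le n$, and form $\widehat{\mathbf u}$ as in (a). Accept $X$ with probability
$$
\frac{|\widehat{\mathbf u}|^2}{B^2\,n^{-1}\sum_i|\mathbf f(Y_i)|^2}\le1,
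$$
and otherwise repeat.

Relative to a uniform $X$ with $n$ forward walks, a trial has density $|\mathbf f(Y_1)|^2/\|\mathbf f\|^2$. By symmetry among the walks, it outputs $x$ with density $\mathbb E|\widehat{\mathbf u}(x)|^2/(B\|\mathbf f\|)^2$. By (a), it succeeds with probability at least $\epsilon^2/B^2$.

Finally, view $\widehat{\mathbf u}$ and $\mathbf u$ as $L^2$ functions of $x$ and the walks. The total variation distance between their normalized squared moduli is at most the sine of the angle between them. By (a), this is at most $\epsilon\|\mathbf f\|/\|\mathbf u\|$. ∎

The algorithm uses no mesh. It approximates the velocity of any convergent mixed finite-element method up to that method's discretization error. Together with Remark 2.3, it shows that the quantum speedup in $d$ and $\Lambda$ for isotropic media is at most quasi-polynomial.

### 3.3. No-slip Boundary Conditions

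Theorem 3.8 applies to the Stokes equations whenever penalization converges at a polynomial rate. We verify this for convex bodies, including the cube.

**Corollary 3.9.** Let $\Omega\subset\mathbb R^d$ be open and convex, and suppose that it lies between the centered balls of radii $r$ and $1$. Let $\mathbf u\in H_0^1(\Omega)^d$ solve $-\Delta\mathbf u+\nabla p=\mathbf f$, $\operatorname{div}\mathbf u=0$. Given a membership oracle for $\Omega$, tasks (a)–(c) have expected cost at most $\exp(C\log^5(d/(r\epsilon)))$.

*Proof.* Extend $\mathbf u$ and $\mathbf f$ by zero to the torus of side $8$, and normalize $\|\mathbf f\|=1$. For small $\delta$, let $\mathbf v$ solve (1.1) with
$$
\alpha=\delta+\Gamma1_{\Omega^c},\qquad\Gamma=d^2\delta^{-6}r^{-4}.
$$
The one-dimensional Poincaré inequality along $x_1$ gives $\|\mathbf w\|\le C\|\mathbf w\|_H$ for all $\mathbf w$. Hence $\|\mathbf v\|_H\le C$ and $\|\mathbf v\|_{L^2(\Omega^c)}\le C\Gamma^{-1/2}$.

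Take a cutoff $\chi$ that equals $1$ on $\Omega$, vanishes outside $(1+\delta)\Omega$, and satisfies $|\nabla\chi|\le1/(\delta r)$. Solve a Neumann problem on $(1+\delta)\Omega$ and extend the gradient by zero. This gives a field $\mathbf q$ with $\operatorname{div}\mathbf q=\nabla\chi\cdot\mathbf v$. The Poincaré constant of a convex set is at most its diameter divided by $\pi$ [18], so $\|\mathbf q\|\le C\Gamma^{-1/2}/(\delta r)$.

Average $\chi\mathbf v-\mathbf q$ over balls of radius $\delta r$, and call the result $\mathbf w_1$. The gradient of the averaging kernel has mass $d/(\delta r)$. Therefore $\mathbf w(x)=\mathbf w_1((1+2\delta)x)$ is divergence free, belongs to $H_0^1(\Omega)^d$, and satisfies
$$
\|\nabla\mathbf w\|\le\|\nabla\mathbf v\|+C\delta,\qquad\|\mathbf w-\mathbf v\|\le C\delta .
$$

Let $\mathcal J(\mathbf w)=\frac12\|\mathbf w\|_H^2-(\mathbf f,\mathbf w)$. Comparing the Stokes minimizer $\mathbf u$ with $\mathbf w$ gives
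$$
\tfrac12\|\mathbf u-\mathbf v\|_H^2=\mathcal J(\mathbf u)-\mathcal J(\mathbf v)\le C\delta .
$$
Choose $\delta=c\epsilon^2$ and multiply lengths by $\sqrt\delta$. Then $\delta\mathbf v$ solves (1.1) with a coefficient in $[1,1+\Gamma/\delta]$. Apply Theorem 3.8 with tolerance $c\delta\epsilon$. ∎

## 4. General Classical Algorithms for Anisotropic Media

We now take $\ell=1$ and
$$
\alpha=\operatorname{diag}(a,\dots,a,a'),\qquad a,a':\mathbb T\to\{1,\Lambda\}. \tag{4.1}
$$
The operator $H^{-1}$ still acts on each component through a killed Brownian motion. So the unconstrained equation remains easy, and any hardness comes from incompressibility.

**Theorem 4.1.** Consider coefficients (4.1) that are constant on the cells of a grid of width $1/\operatorname{poly}(d)$. Let $\mathbf f$ be a constant vector times the indicator of a given box, and let $\Lambda,1/\epsilon\le\operatorname{poly}(d)$. The task is to estimate $(\mathbf f,\mathbf u)$ within $\epsilon\|\mathbf f\|^2$.

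**(a)** If $\alpha$ is specified by a Boolean circuit, this task is BQP-complete as a promise problem.

**(b)** If $\alpha$ is given by $Q(\alpha)$, then for infinitely many $d$, every bounded-error classical algorithm needs $\exp(d^{c})$ queries. The quantum cost is $\operatorname{poly}(d)$.

The mechanism is a membrane that stops flow across it but transmits shear. It forces two sealed layers to carry equal currents through a narrow slit. Kyng and Zhang [14] showed that such two-commodity couplings can encode general linear systems. We combine this idea with the encoding of circuits by linear systems from [11].

### 4.1. A Network of Midpoint Equations

A *network* on $\{0,1\}^D$ divides the vertices into ordinary vertices, which carry unknowns $\pi_v$, and *mixers*. It has two kinds of equations:

- $\pi_v-\pi_{v'}=0$, for selected edges between ordinary vertices;
- $\pi_{v_1}+\pi_{v_2}-2\pi_{v_3}=0$, for each mixer, where $v_1,v_2,v_3$ are three distinct ordinary neighbors of it.

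One equation of the first kind has its right side changed to $1$. We write the system as $N\pi=\mathbf r$.

**Lemma 4.2.** Consider a circuit of size $m$ made of Hadamard, NOT, Toffoli, and oracle sign gates, with rejection probability $\vartheta$ on input $|0\rangle$. There is a network with $D\le\operatorname{poly}(m)$, whose description near any vertex is computable in $\operatorname{poly}(m)$ time and oracle queries, such that:

**(i)** some $\pi$ with $|\pi|\le\operatorname{poly}(m)$ satisfies $|N\pi-\mathbf r|^2\le2\vartheta$;

**(ii)** if $\vartheta\ge1/2$, some $\mu$ with $|\mu|\le\operatorname{poly}(m)$ satisfies $N^T\mu=0$ and $\mathbf r^T\mu=1$.

*Proof.* Let $\psi_t(x)$, $x\in\{0,1\}^n$, be the state after $t$ gates. Multiply it by $\sqrt2$ whenever an odd number of Hadamard gates has been applied. Then
$$
\psi_0(x)=1_{x=0},\qquad\psi_t(x)=\beta\psi_{t-1}(x)+\beta'\psi_{t-1}(x'),
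$$
where $x'$ is a neighbor of $x$, and $\beta,\beta'\in\{0,\pm\frac12,\pm1\}$ depend on $(t,x)$. Add equations saying that the final rejecting amplitudes vanish.

The true history has squared residual at most $2\vartheta$. All propagators have norm at most $\sqrt2$, so a vector with residual norm $\varrho$ lies within $\operatorname{poly}(m)\varrho$ of the true history. If $\vartheta\ge1/2$, every residual therefore has norm at least $1/\operatorname{poly}(m)$.

Introduce unknowns $o_x$, with $o_x=o_{x'}$ for neighbors, and write $\psi_t(x)=\pi_{t,x}-o_x$. One midpoint equation forms the mean of two values. Relative to $o_x$, it also forms the negative, the double, or the half of a value. So each equation above is replaced by boundedly many equalities and midpoint equations, with boundedly many auxiliary unknowns. The only inhomogeneous equation is $\pi_{0,0}-o_0=1$.

Each unknown and each equation now has an address $(x,i)$, with a label $i$ from a set of polynomial size. We use disjoint labels for unknowns and equations. An equation at $x$ involves only unknowns at $x$ or at its neighbors. Include the checksum $\sum_jjx_j\bmod(2n+1)$ in the label, and place $(x,i)$ at the hypercube vertex $(x,\mathbf e_i)$. Join an equation $(x,i)$ to each of its unknowns $(x',i')$ by the path
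$$
(x,\mathbf e_i),\quad(x,\mathbf e_i+\mathbf e_{i'}),\quad(x',\mathbf e_i+\mathbf e_{i'}),\quad(x',\mathbf e_{i'}),
$$
omitting the repeated vertex when $x=x'$. The checksum is injective on the closed neighborhood of any string. So an interior vertex determines both endpoints, and the paths are internally disjoint.

Make the vertices of midpoint equations mixers, and all other vertices ordinary. Impose equality along each path edge that does not touch a mixer, and put the right side $1$ on one edge of the inhomogeneous equation.

With $o_x=0$, the true history extends with the same residual, which gives (i). Conversely, any $\pi$ defines a history whose residual norm is at most $\operatorname{poly}(m)|N\pi-\mathbf r|$. If $\vartheta\ge1/2$, the projection $\mathbf r_\perp$ of $\mathbf r$ onto $\ker N^T$ thus has norm at least $1/\operatorname{poly}(m)$. Take $\mu=\mathbf r_\perp/|\mathbf r_\perp|^2$. ∎

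### 4.2. A Complexity Lower Bound

*Proof of Theorem 4.1.* The quantum upper bounds follow from Proposition 2.2. For the lower bounds, we realize the network of Lemma 4.2 in dimension $d=D+2$, with coordinates $(x,s,z)$.

Let $\eta\le1/8$ be a power of two, to be chosen later, and set
$$
\Lambda=\eta^{-10},\qquad y=z/\eta^2\bmod1 .
$$
Below, $\kappa$ denotes polynomials in $m$ that do not depend on $\eta$.

*The medium.* Choose a power of two $\theta\in[1/(16D),1/(8D)]$, and put
$$
I_0=(\theta,\tfrac12-\theta),\qquad I_1=I_0+\tfrac12,\qquad I_*=[\tfrac12-\theta,\tfrac12+\theta].
$$
The *chamber* of a vertex $v$ is $C_v=\{x\in\prod_iI_{v_i}\}$. For an edge $vv'$ in direction $i$, the *door* $O_{vv'}$ is obtained by replacing the $i$-th factor with $I_*$. Put $Y_1=(\eta,\frac12-\eta)$ and $Y_2=Y_1+\frac12$.

Set $a=1$ in all chambers and in the doors of all equality edges. For each mixer $v$, also set $a=1$ in
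$$
O_{vv_1}\cap\{y\in Y_1\},\qquad O_{vv_2}\cap\{y\in Y_2\},\qquad O_{vv_3}\cap\{|s|<\eta\}.
$$
The last of these sets is the *slit*. Set $a=\Lambda$ elsewhere. Let $a'=a$, except that $a'=\Lambda$ on the *membranes* $(C_v\cup O_{vv_3})\cap\{y\notin Y_1\cup Y_2\}$ of each mixer.

Let $\chi_0+\chi_1=1$ on the circle, with $\chi_k=1$ on $I_k$ and $\chi_k$ linear on the two gaps. Put $\chi_v(x)=\prod_i\chi_{v_i}(x_i)$. If the inhomogeneous equation is $\pi_v-\pi_{v'}=1$, take $\mathbf f=1_{O_{vv'}}\nabla\chi_v$. This is constant on a box, and $\|\mathbf f\|^2\le\kappa2^{-D}$.

*A test pressure.* Take $\pi$ from Lemma 4.2(i), and let $p=\sum_v\chi_v(x)p_v(y)$. At ordinary vertices, $p_v=\pi_v$. At a mixer, $p_v=\pi_{v_k}$ on $Y_k$ for $k=1,2$, and $p_v$ is linear in between. Its mean is $(\pi_{v_1}+\pi_{v_2})/2$.

The $\chi_v$ form a partition of unity with $\int\chi_v=2^{-D}$, $\sum_v|\partial_i\chi_v|\le1/\theta$, and $\int|\partial_i\chi_v|=4\cdot2^{-D}$. The Cauchy–Schwarz inequality gives
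$$
\|\nabla_xp\|^2\le\kappa2^{-D},\qquad\|\partial_zp\|^2\le\kappa2^{-D}\eta^{-5}.
$$

For divergence-free $\mathbf w$, we have $(\mathbf f,\mathbf w)=(\mathbf f-\nabla p,\mathbf w)$. Split $\mathbf f-\nabla p$ into three parts.

1. The first consists of the components for which the corresponding entry of $\alpha$ equals $\Lambda$. It includes all of $\partial_zp$. It contributes at most $\Lambda^{-1/2}\|\nabla p\|\|\mathbf w\|_H\le(\kappa2^{-D}\eta^5)^{1/2}\|\mathbf w\|_H$.

2. The second consists of the remaining field in the equality doors, and its $y$-average in the slits. In each door or slit, it is $\nabla\chi_v$ times a bounded multiple of the residual of that equation. It contributes at most $(\kappa2^{-D}\vartheta)^{1/2}\|\mathbf w\|$.

3. The third is the remaining field in the slits, which has zero mean in $y$. Integrating by parts in $z$ gains a factor $\eta^2$, and each slit has width $2\eta$. It contributes at most $\eta^2(\kappa2^{-D}\eta)^{1/2}\|\partial_z\mathbf w\|$.

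Nothing else remains, since $\nabla_xp=0$ in the chambers and in the sets $O_{vv_k}\cap\{y\in Y_k\}$. By (2.1),
$$
(\mathbf f,\mathbf u)\le\kappa2^{-D}(\eta^5+\vartheta). \tag{4.2}
$$

*A test velocity.* Let $\rho_k$ be the trapezoidal probability density on $I_k$ with ramps of width $\theta$, and put $\rho_v(x)=\prod_i\rho_{v_i}(x_i)$. Let $\Psi'=\rho_0-\rho_1$ with $\Psi(0)=0$. For an edge in direction $i$, set
$$
\mathbf E_{vv'}=\pm\Psi(x_i)\prod_{j\ne i}\rho_{v_j}(x_j)\,\mathbf e_i,
$$
with the sign chosen so that $\operatorname{div}\mathbf E_{vv'}=\rho_v-\rho_{v'}$. This field is supported in the two chambers and their door. Since $\rho_k\le2/(1-6\theta)$, the squared $H^1$ norms of $\rho_v$ and $\mathbf E_{vv'}$ are at most $\kappa2^D$.

To an equation $e$ with left side $\pi_v-\pi_{v'}$, assign $\mathbf w_e=\mathbf E_{v'v}$.

For a mixer, let $\phi_1(y)$, $\phi_2(y)$, and $\phi_3(s)$ be the tent probability densities on $[\frac18,\frac38]$, $[\frac58,\frac78]$, and $[-\eta,\eta]$. Let $\Phi_k'=1-\phi_k$ with $\Phi_k(0)=0$. Assign
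$$
\mathbf w_e=\sum_{k=1}^2\Big(\phi_k(y)\mathbf E_{vv_k}+\eta^2(\rho_v-\rho_{v_k})\Phi_k(y)\mathbf e_z\Big)+2\phi_3(s)\mathbf E_{v_3v}+2(\rho_{v_3}-\rho_v)\Phi_3(s)\mathbf e_s .
$$
In both cases, $\mathbf w_e$ vanishes where $a=\Lambda$, and
$$
-\operatorname{div}\mathbf w_e=\sum_vN_{ev}\rho_v,\qquad(\mathbf f,\mathbf w_e)=r_e .
$$

We now bound $\|\mathbf w_e\|_H^2$. The $z$-derivatives contribute at most $\kappa2^D\eta^{-4}$. The other derivatives and the $L^2$ norm contribute at most $\kappa2^D\eta^{-3}$. The function $\Phi_1+\Phi_2$ vanishes at $0$ and $\frac12$, so it is bounded by $2\eta$ on the membranes. They contribute at most
$$
\kappa2^D\Lambda\cdot\eta^4\cdot\eta^2\cdot\eta=\kappa2^D\eta^{-3}.
$$

Each $\mathbf w_e$ overlaps $O(D)$ others. If $\vartheta\ge1/2$, take $\mu$ from Lemma 4.2(ii). Then $\mathbf w=\sum_e\mu_e\mathbf w_e$ is divergence free, with $(\mathbf f,\mathbf w)=1$ and $\|\mathbf w\|_H^2\le\kappa2^D\eta^{-4}$. By (2.1),
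$$
(\mathbf f,\mathbf u)\ge\kappa^{-1}2^{-D}\eta^4 . \tag{4.3}
$$

*Conclusion.* Fix one $\kappa\ge1$ valid in all these estimates, and choose $\eta\in[1/(16\kappa^2),1/(8\kappa^2)]$. If $\vartheta\le\eta^5$, the bound (4.2) is at most one quarter of (4.3). So accuracy $\epsilon=\eta^4/(4\kappa^2)$ distinguishes $\vartheta\le\eta^5$ from $\vartheta\ge1/2$.

Hadamard, NOT, and Toffoli gates suffice for BQP [21], and repetition makes the error exponentially small at polynomial cost. This proves (a).

For (b), use the amplified circuit for Forrelation on $n$-bit inputs. That problem requires $\Omega(2^{n/2}/n)$ classical queries [1]. Here $d=\operatorname{poly}(n)$, the load does not depend on the oracle, and each query to $\alpha$ is simulated by $\operatorname{poly}(n)$ oracle queries. ∎

## 5. Conclusions

Both outcomes raised in [25] occur within one saddle-point equation. For scalar permeability, the Schur complement is a diffusion generator up to logarithmic factors, and a classical algorithm is within a quasi-polynomial of the quantum cost. This answers Question 1.1. With one distinguished direction, the equation is BQP-complete and has an unconditional exponential query separation. This answers Question 1.2.

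Two problems remain open. Theorem 3.8 is quasi-polynomial, and we do not know whether a polynomial bound holds. A Markov preconditioner with a universal condition number would give polynomial cost at each fixed accuracy. Also, Theorem 3.1 is proved for the differential operators. A discrete version for stable mixed elements would give a geometry-independent preconditioner, which would be of interest even in two and three dimensions.
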